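# How far a vocabulary learning bias can fall under communicative efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Children tend to attach a new word to a meaning that has no name yet. Carrera-Casado and Ferrer-i-Cancho showed that this choice may fail to minimize the cost of communication when probabilities depend on vertex degrees through an exponent $\phi>0$, and inferred that the bias is lost as the vocabulary grows. Their analysis concerns one choice. Here we ask what happens when every choice alters the lexicon on which the next one is made. We assume that the initial lexicon is finite, that each new word receives one permanent link to the cheapest meaning on offer, and that an unnamed meaning is always on offer.

For all parameter values, we determine the least possible long-run frequency (upper limit) of the bias, over all initial lexicons and all sequences of offers. It exceeds $3/4$ if $0<\phi\le1$, and its minimum at $\phi=1$ is $3/2-\log2\approx0.807$. For every $\phi>1$, it is arbitrarily small if mutual information has enough weight. The exponent $\phi=1$, which yields Zipf's meaning-frequency law, is therefore the largest that always protects the bias. For one-to-one initial lexicons and a small positive weight of mutual information, we also characterize the deepest temporary fall of the bias and show that it forces a power-law tail of synonyms. In that setting, if all meanings are always on offer, a single meaning absorbs all but finitely many violations.

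**Keywords:** vocabulary learning · mutual exclusivity · synonymy · Zipfian laws · information theory

## 1 Introduction

A system of signs is acquired one sign at a time, and each new sign is interpreted against those already known. A well-studied example is mutual exclusivity: a child who hears an unfamiliar word prefers an unnamed referent (Markman and Wachtel 1988). Let us represent the lexicon as a bipartite graph between forms (words) and counterparts (meanings). The learner can then link a new form to an unlinked counterpart (strategy $a$) or to a linked one (strategy $b$). We call the second choice a *violation*.

### 1.1 A family of optimization models

Ferrer-i-Cancho and Solé (2003) introduced a model in which such graphs are shaped by an information theoretic cost. Its minima were analyzed by Prokopenko et al. (2010) and Dickman et al. (2012). For a member of the same family in which all links are equally likely, Ferrer-i-Cancho (2017) proved that strategy $a$ is strictly cheaper whenever mutual information has positive weight $\lambda$. Ferrer-i-Cancho and Vitevitch (2018) made the probability of a link depend on the degrees of its ends through an exponent $\phi$. The earlier model is the case $\phi=0$, while $\phi=1$ leads to Zipf's meaning-frequency law.

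The closest work to ours is that of Carrera-Casado and Ferrer-i-Cancho (2021), hereafter CF. For $\phi>0$, they computed the difference in cost between the two strategies on graphs without synonyms, and found regions where $b$ wins. They then followed a child who keeps to strategy $a$, observed that the region favouring $b$ widens with the vocabulary, and concluded that the bias should be lost with age.

That argument stops at the first violation, which creates a synonym and takes the graph outside the classes that CF explore. It leaves open whether the violation is an isolated event or the start of a collapse.

Other work on growing lexicons does not settle the matter. Simon (1955) takes the rate of innovation as a parameter. Reisenauer et al. (2013) impose mutual exclusivity and study learning times. Corominas-Murtra et al. (2011) let a distribution of signals grow under an entropy constraint, with no choice between the two strategies. To our knowledge, the long-run behaviour of the rule of CF has not been determined.

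### 1.2 Overview

Our question is: **if a learner applies the rule of CF to every new word, for what proportion of the words can mutual exclusivity fail?**

Section 2 defines the learning process. Section 3 gives the exact answer for arbitrary finite initial graphs, which may contain both synonymy and polysemy. It then describes, for one-to-one initial graphs, the deepest temporary fall of the bias and the outcome of an unrestricted choice of meaning. Section 4 discusses consequences and limitations. The proofs are in Appendices A–D.

## 2 The mathematical model

The first three components are those of CF. Throughout, $\phi>0$, $0\le\lambda\le1$, and logarithms are natural.

**Skeleton.** This is a bipartite graph with adjacency matrix $(a_{ij})$. Form $s_i$ has degree $\mu_i$ and counterpart $r_j$ has degree $\omega_j$. The skeleton is *one-to-one* if no degree exceeds one.

**Flesh.** Joint probabilities are
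$$p(s_i,r_j)=\frac{w_{ij}}Z,\qquad w_{ij}=a_{ij}(\mu_i\omega_j)^\phi,\qquad Z=\sum_{i,j}w_{ij}.$$

**Cost.** The cost is $\Omega=-\lambda I(S,R)+(1-\lambda)H(S)$, where $I(S,R)$ is the mutual information and $H(S)$ is the entropy of forms. Given a linked counterpart, $\Delta$ is the cost after strategy $a$ minus the cost after linking the new form to that counterpart.

**Histories.** The learner starts from a finite skeleton $A_0$ with at least one link. At each step a new form arrives in a *scene*. A scene contains one unlinked counterpart and any set, possibly empty, of linked counterparts, called *competitors*. The form is linked to the member of the scene that gives the least cost. Ties go to strategy $a$ when it is among the best options and are otherwise broken arbitrarily. No other links are added or removed.

A *history* is an infinite run of this process. Scenes may depend on the past in any way. Let $n_a(t)$ and $n_b(t)$ count the uses of each strategy in the first $t$ steps, and put
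$$\overline\rho=\limsup_{t\to\infty}\frac{n_a(t)}t,\qquad \underline\rho=\liminf_{t\to\infty}\frac{n_a(t)}t.$$

### 2.1 $\Delta$ in the presence of synonyms

We write
$$q=\phi+1,\qquad c=1-2\lambda,\qquad \kappa=c\phi-\lambda,$$
$$z_k=(k+1)^q-k^q,\qquad x_k=(k+1)^q\log(k+1)-k^q\log k,$$
with $z_0=1$ and $x_0=0$. For $k\ge1$, let
$$d_k=z_k-1,\qquad g_k=x_k/d_k.$$
When $\kappa\neq0$, we also put $\sigma=c/\kappa$ and $\theta_k=g_k-\sigma$. When $\lambda<1/2$, we put
$$\gamma=\frac{1-\lambda}{1-2\lambda}.$$

The amount of synonymy in the lexicon is measured by
$$L=\frac X{Z+1},\qquad X=\sum_jW_j\log\omega_j,\qquad W_j=\sum_iw_{ij},$$
where sums run over linked vertices. If form degrees do not exceed one, a competitor of degree $k$ satisfies (Appendix A.2)
$$\Delta>0\iff\kappa(g_k-L)>c\,\psi\!\left(\frac{d_k}{Z+1}\right),\qquad \psi(u)=\frac{(1+u)\log(1+u)}u. \tag{1}$$
Here $1<\psi(u)<1+u/2$ for $u>0$. Thus existing synonymy discourages violations when $\kappa>0$ and encourages them when $\kappa<0$.

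Two thresholds will appear. The first is
$$\lambda_1=\frac{\phi g_1-1}{(2\phi+1)g_1-2}.$$
The condition $\lambda<\lambda_1$ is equivalent to $\kappa g_1>c$. Since $\phi g_1>1$ (Lemma 1), we have $0<\lambda_1<\phi/(2\phi+1)$, so this condition implies $\kappa>0$.

The second threshold concerns $\lambda>1/2$. Call an integer $J\ge2$ *self-sustaining* if
$$g_{J-1}-\log J\le\sigma. \tag{2}$$
Let $J^*$ be the supremum of the self-sustaining integers, with $J^*=1$ if there are none.

## 3 Results

### 3.1 Arbitrary skeleta and arbitrary scenes

**Theorem 1.** *The infimum of $\overline\rho$ over all finite initial skeleta and all histories is*
$$\rho^*(\lambda,\phi)=\begin{cases}1-\dfrac{\kappa g_1-c}{c\,d_1}&\text{if }0\le\lambda<\lambda_1,\\[2mm] 1&\text{if }\lambda_1\le\lambda\le1/2,\\[1mm] 1/J^*&\text{if }1/2<\lambda\le1.\end{cases}$$
*If $\rho^*>0$, some history has $n_a(t)/t\to\rho^*$. For $\lambda<\lambda_1$, it suffices to start from a one-to-one skeleton and to offer a single competitor of degree one whenever there is one.*

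For small $\lambda$, the worst case is therefore the usual experiment, repeated indefinitely: a novel object beside a familiar object with one name.

**Corollary.**

1. *If $0<\phi\le1$, or if $\lambda\le1/2$, every history satisfies*
$$\overline\rho\ \ge\ 1-\frac{\phi g_1-1}{d_1}\ >\ \frac34.$$
*The first inequality is sharp at $\lambda=0$, and its right side tends to $3/4$ as $\phi\to0$. For $\phi=1$, it reads $\overline\rho\ge3/2-\log2$.*

2. *If $\phi>1$ and $\eta>0$, then for every $\lambda$ close enough to $1$ there are an initial skeleton and a history for which $n_a(t)/t$ converges to a limit below $\eta$.*

For $\phi=1$ we have $\lambda_1\approx0.179$, and
$$\rho^*(\lambda,1)=\frac32-\frac{1-3\lambda}{1-2\lambda}\log2\quad(\lambda<\lambda_1),\qquad \rho^*(\lambda,1)=1\quad(\lambda\ge\lambda_1).$$
In contrast, take $\phi=2$ and $\lambda\ge0.64$, so that (2) holds strictly for $J=2$. A large lexicon with two unambiguous names per meaning can then reproduce itself forever, with a violation at every second word (Appendix B.3).

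### 3.2 The deepest temporary fall

Theorem 1 bounds the level to which the frequency of the bias must keep returning. We now ask how far it can drop in between.

Let $N_k$ be the number of counterparts with more than $k$ forms, and call $(N_k/N_0)_{k\ge0}$ the *profile* of the lexicon. For $\lambda<\lambda_1$, let $\mathcal P$ be the set of sequences $1=\nu_0\ge\nu_1\ge\dots\ge0$ such that
$$\Phi_k(\nu):=\sum_{i=0}^k(x_i-\theta_kz_i)\nu_i\le0\qquad\text{for all }k\ge1. \tag{3}$$
Let $\Sigma=\sup_{\nu\in\mathcal P}\sum_k\nu_k$.

**Theorem 2.** *Let $A_0$ be one-to-one. If $\lambda\ge\lambda_1$, no violation ever occurs. If $\lambda<\lambda_1$, the following hold.*

1. *There is a constant $C=C(\lambda,\phi)$ such that $N_k\le1+CN_0k^{-\gamma}$ for all $k\ge1$, at every time of every history.*

2. *The minimum of $\underline\rho$ over all histories is $1/\Sigma$. It is positive if and only if $\lambda>0$.*

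3. *Let $\lambda>0$. If $n_a(t)/t\to1/\Sigma$ along a sequence of times, every pointwise limit of the profiles along a subsequence maximizes $\sum_k\nu_k$ on $\mathcal P$. Every maximizer satisfies $\nu_k\sim C'k^{-\gamma}$ for some $C'>0$. For $\phi=1$ the maximizer is unique and is given by $\nu_0=1$ and*
$$\nu_k=\min\left\{\nu_{k-1},\ \frac{\sum_{i<k}(\theta_kz_i-x_i)\nu_i}{x_k-\theta_kz_k}\right\}. \tag{4}$$

The lexicons in which the bias has fallen furthest are thus Zipfian. A form whose counterpart has degree $k$ has probability proportional to $k^\phi$. In a maximizer, the proportion of forms whose counterpart has degree above $k$ is
$$\frac{(k+1)\nu_k+\sum_{i>k}\nu_i}\Sigma\sim C''k^{1-\gamma}.$$
In the limiting profile, frequency is therefore asymptotically proportional to $r^{-\alpha}$ as the relative rank $r$ tends to zero, with
$$\alpha=\frac\phi{\gamma-1}=\frac{\phi(1-2\lambda)}\lambda. \tag{5}$$

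### 3.3 All counterparts compete

Offering more competitors might seem to favour violations. In the long run, offering all of them has the opposite effect.

**Theorem 3.** *Let $A_0$ be one-to-one, let $\lambda<\lambda_1$, and let every scene contain all linked counterparts. Then all but finitely many violations go to the same counterpart, and*
$$n_b(t)\sim\left(\frac\kappa{1-\lambda}\,t\log t\right)^{1/(\phi+1)}.$$
*In particular, violations never cease but $n_a(t)/t\to1$.*

A single dominant vertex is familiar from superlinear preferential attachment (Krapivsky et al. 2000). There it takes almost all the links, whereas here it takes a vanishing proportion.

## 4 Discussion

### 4.1 Vocabulary learning

The regions found by CF say when a first violation occurs. They do not imply a lasting loss of the bias. In the region reached by a one-to-one learner, each violation raises $L$, and by (1) this works against further violations. At $\phi=1$, no sequence of scenes can sustain a proportion of violations above $\log2-1/2\approx19\%$.

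The criterion $\lambda>0$ of Ferrer-i-Cancho (2017) also survives in a statistical form. For $\phi>0$ it no longer decides each choice. By Theorem 2, however, it is exactly the condition under which a one-to-one learner keeps the frequency of the bias bounded away from zero in every history.

A lasting collapse requires both $\phi>1$ and $\lambda>1/2$. Ferrer-i-Cancho and Vitevitch (2018) showed that equal numbers of synonyms maximize mutual information when counterparts are scarce. Our self-sustaining lexicons have the same shape, but they persist even though an unlinked counterpart is always available.

### 4.2 Novel predictions

The model predicts that the design of the scenes matters. For $\lambda<\lambda_1$ and a one-to-one start, repeated trials with one singly named competitor give a positive rate of violations. Trials with all competitors give a vanishing rate, concentrated on one referent. The latter trend agrees in direction with the finding of Lewis et al. (2020) that the bias strengthens with development, although we have not fitted any data.

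### 4.3 Limitations

Most of the results are asymptotic. Existing words never acquire new meanings, so any initial polysemy is eventually diluted. Synonyms imposed by explicit teaching lie outside the process. Finally, (5) describes extremal lexicons and does not explain the empirical exponent $\alpha\approx1$: for $\phi=1$ it gives $\alpha>3.5$.

## References

Carrera-Casado D, Ferrer-i-Cancho R (2021) The advent and fall of a vocabulary learning bias from communicative efficiency. arXiv:2105.11519

Corominas-Murtra B, Fortuny J, Solé RV (2011) Emergence of Zipf's law in the evolution of communication. Physical Review E 83:036115

Dickman R, Moloney NR, Altmann EG (2012) Analysis of an information-theoretic model for communication. Journal of Statistical Mechanics P12022

Ferrer-i-Cancho R (2017) The optimality of attaching unlinked labels to unlinked meanings. Glottometrics 36:1–16

Ferrer-i-Cancho R, Solé RV (2003) Least effort and the origins of scaling in human language. PNAS 100:788–791

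Ferrer-i-Cancho R, Vitevitch MS (2018) The origins of Zipf's meaning-frequency law. Journal of the Association for Information Science and Technology 69:1369–1379

Krapivsky PL, Redner S, Leyvraz F (2000) Connectivity of growing random networks. Physical Review Letters 85:4629–4632

Lewis M, Cristiano V, Lake BM, Kwan T, Frank MC (2020) The role of developmental change and linguistic experience in the mutual exclusivity effect. Cognition 198:104191

Markman EM, Wachtel GF (1988) Children's use of mutual exclusivity to constrain the meanings of words. Cognitive Psychology 20:121–157

Prokopenko M, Ay N, Obst O, Polani D (2010) Phase transitions in least-effort communications. Journal of Statistical Mechanics P11025

Reisenauer R, Smith K, Blythe RA (2013) Stochastic dynamics of lexicon learning in an uncertain and nonuniform world. Physical Review Letters 110:258701

Simon HA (1955) On a class of skew distribution functions. Biometrika 42:425–440

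## Appendix A. The model in detail

Constants in $O(\cdot)$ may depend on $\lambda$, $\phi$ and the history, but not on time. We use the identity $qc-\kappa=1-\lambda$. If $\kappa>0$, then $c>0$, $\sigma\ge1/\phi>1/q$ and $\gamma=q-1/\sigma$.

### A.1 The increments

Put $h_k=x_k/z_k$ for $k\ge0$ and $\xi_k=g_k-\log(k+1)$ for $k\ge1$.

**Lemma 1.**

(a) *The sequences $z_k$, $h_k$ and $g_k$ are strictly increasing, and $h_k>g_k-1/\phi$. In particular, $h_k>\theta_k$ if $\kappa>0$.*

(b) *With $\epsilon=\min(1,\phi)/2$,*
$$z_k=qk^\phi(1+O(1/k)),\quad h_k=\log k+\tfrac1q+O(1/k),\quad g_k=\log k+\tfrac1q+O(k^{-\epsilon}).$$
*These expansions can be differentiated in the real variable $k$ any number of times.*

(c) *There is $\epsilon_0>0$ such that $(x_l-x_k)/(z_l-z_k)\ge g_k+\epsilon_0$ for all $l>k\ge1$.*

(d) *We have $\xi_k>0$. If $\phi\le1$, then $\xi_k>1/q$ for all $k$. If $\phi>1$, then $\xi_k<1/q$ for all large $k$.*

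(e) *The quantity $(\phi g_1-1)/d_1$ lies in $(0,1/4)$ and tends to $1/4$ as $\phi\to0$.*

*Proof.* (a) We have $x_k=\partial_qz_k=\partial_qd_k$, and
$$z_k=q\int_k^{k+1}y^\phi\,dy,\qquad d_k=q\phi\int_0^k\!\!\int_0^1(s+v)^{\phi-1}\,dv\,ds.$$
So $z_k$ increases. Taking logarithmic derivatives in $q$ shows that:

- $h_k-1/q$ is the mean of $\log y$ for the density proportional to $y^\phi$ on $[k,k+1]$;
- $g_k-1/q-1/\phi$ is the mean of $\log y$ for the density proportional to $y^{\phi-1}\min(y,1,k+1-y)$ on $[0,k+1]$.

If the ratio of one density to another is nondecreasing and not constant, the first gives $\log y$ a strictly larger mean. This applies to consecutive members of each family. It also applies to the two densities with the same $k$, whose ratio is $0$ below $k$ and proportional to $y/(k+1-y)$ above $k$.

(b) We have $z_k=k^q((1+1/k)^q-1)$, $g_k=h_k+h_k/d_k$, and
$$h_k=\log k+\frac{(1+1/k)^q\log(1+1/k)}{(1+1/k)^q-1}.$$
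The last fraction is analytic in $1/k$ at zero, with value $1/q$. The expansions therefore hold for large complex $k$ in the right half-plane, and Cauchy's estimates allow differentiation.

(c) The quotient equals $\partial_q\log(d_l-d_k)$. By the double integral, it is at least $\log k+1/q+1/\phi$, which suffices for large $k$ by (b). For each of the remaining $k$, its excess over $g_k$ is
$$\frac{d_l(g_l-g_k)}{d_l-d_k}\ge g_{k+1}-g_k>0.$$

(d) With $\ell=\log(1+1/k)$, we have $\xi_k=(\log(k+1)+k^q\ell)/d_k>0$. Hence $\xi_k-1/q$ has the sign of
$$1+q\log(k+1)-k^q(e^{q\ell}-1-q\ell).$$
The subtracted term, divided by $q^2$, increases with $q$. At $q=2$ the term equals $2k+1-2k^2\ell$, which is less than $2$ because $\ell>1/k-1/(2k^2)$. For $q\le2$ it is therefore less than $q^2/2\le1+q\log2$. For $q>2$ it is at least $q^2k^q\ell^2/2$, which grows like $k^{q-2}$.

(e) With $u=2^\phi-1$, we have $\phi g_1=\psi(u)$ and $d_1=2u$. Now use $1<\psi(u)<1+u/2$ and $\psi(u)=1+u/2+O(u^2)$. ∎

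### A.2 The cost on an arbitrary skeleton

Call a counterpart *old* if it is linked in $A_0$, and *new* otherwise. Let $K$ be the largest counterpart degree at time $t$. Since $Z\ge\max(t,K^q)$,
$$K^\phi/Z\le\min(1/K,\ t^{-1/q}). \tag{6}$$

The degree of a form never changes once it is linked, and each added form has degree one. Hence
$$e_j=\sum_ia_{ij}(\mu_i^\phi-1),\qquad f_j=\sum_ia_{ij}\mu_i^\phi\log\mu_i^\phi$$
are constant in time and vanish for new counterparts. Moreover, $W_j=\omega_j^\phi(\omega_j+e_j)$.

**Lemma 2.** *We have*
$$\Omega=c\log Z-\frac{\kappa X+E}Z,\qquad E=O(K^\phi).$$
*The term $E$ is zero if form degrees do not exceed one. It is unchanged by a step on a new counterpart, and changes by $O(K^{\phi-1})$ in a step on a counterpart of degree $K$.*

*Proof.* The chain rule gives $\Omega=cH(R)+(1-\lambda)H(S|R)-cH(R|S)$. Substitute $p(r_j)=W_j/Z$ and
$$H(S|r_j)=\log(\omega_j+e_j)-\frac{f_j}{\omega_j+e_j}.$$
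This yields the formula, with
$$E=\sum_{j\text{ old}}\omega_j^\phi\Big[(1-\lambda)f_j-\lambda(\omega_j+e_j)\log\Big(1+\frac{e_j}{\omega_j}\Big)\Big]+cT,$$
where $T=\sum_{i,j}w_{ij}\log(U_i/w_{ij})$ and $U_i=\sum_jw_{ij}$.

The bracket is bounded and has derivative $O(\omega_j^{-2})$, so the sum over old counterparts has the stated properties. Only forms of $A_0$ with $\mu_i\ge2$ contribute to $T$, and each contributes between $0$ and $U_i\log\mu_i=O(K^\phi)$. Finally, $\partial T/\partial w_{ij}=\log(U_i/w_{ij})$. While $\omega_j$ rises from $K$ to $K+1$, this derivative lies in $[0,\log\mu_i]$, and the weight of each existing link of $r_j$ rises by $O(K^{\phi-1})$. ∎

Strategy $a$ adds $(1,0,0)$ to $(Z,X,E)$. Suppose that a competitor would add $(z,x,\zeta)$, and put $d=z-1>0$ and $u=d/(Z+1)$. Subtracting the two costs gives
$$\frac{Z+z}d\,\Delta=\kappa\Big(\frac xd-L\Big)-c\,\psi(u)+\frac\zeta d-\frac E{Z+1}. \tag{7}$$
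Both $u$ and $E/(Z+1)$ are $O(K^\phi/Z)$, so (6) applies to them. If the competitor has degree $k$ and all its forms have degree one, then $(z,x,\zeta)=(z_k,x_k,0)$. This proves (1).

**Lemma 3.** *Let $\kappa>0$ and $G=e^{\Omega/c}$. Then*
$$(1-o(1))K^\gamma\le G\le t+O(1).$$
*If $X/Z\to\infty$, then $G=o(t)$.*

*Proof.* Write $G=Ze^{-y}$ with $y=(\kappa X+E)/(cZ)$. The lower bound follows from $Z\ge K^q$, $X\le Z\log K$ and $E/Z\to0$.

With $X$ and $E$ fixed, $\partial G/\partial Z=(1+y)e^{-y}$. This is at most $1$, and it tends to $0$ as $y\to\infty$. Thus strategy $a$ raises $G$ by at most $1$, and by $o(1)$ if $X/Z\to\infty$. The option actually chosen costs no more than strategy $a$. ∎

## Appendix B. The long-run frequency of the bias

### B.1 The lower bound for $\kappa>0$

Suppose first that only finitely many new counterparts ever reach degree two. All violations then go to a finite set of counterparts, so $n_b=O(K)$ and $Z\le t+O(K^q)$. If $\overline\rho<1$, there is $\eta>0$ with $K\ge\eta t$ for all large $t$. Then $Z=O(K^q)$ while $X\ge K^q\log K$, so $X/Z\to\infty$. Lemma 3 gives $K^\gamma=o(t)$, which is impossible since $\gamma\ge1$. Hence $\overline\rho=1$.

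Suppose now that new counterparts pass from degree one to degree two infinitely often. Just before these steps, (7) gives $L<\theta_1+o(1)$. As $L\ge0$, this forces $\theta_1\ge0$, that is, $\lambda\le\lambda_1$.

Fix $\theta\in(\theta_1,h_1)$, which is possible by Lemma 1(a). At all sufficiently late such times,
$$\begin{aligned}\theta\ \ge\ X-\theta Z&=\sum_jW_j(\log\omega_j-\theta)\\ &\ge\sum_j\omega_j^q(\log\omega_j-\theta)-O(1)\\ &=\sum_{k\ge0}N_kz_k(h_k-\theta)-O(1)\\ &\ge-\theta n_a+(x_1-\theta z_1)n_b-O(1).\end{aligned}$$
The second line holds because $e_j\omega_j^\phi(\log\omega_j-\theta)$ is bounded below for each old counterpart. The last line uses the monotonicity of $z_k$ and $h_k$, together with $N_0=n_a+O(1)$ and $\sum_{k\ge1}N_k=n_b+O(1)$.

Substituting $n_a=t-n_b$ gives $d_1(g_1-\theta)n_b\le\theta t+O(1)$. Letting $\theta\downarrow\theta_1$, we obtain
$$\overline\rho\ge1-v,\qquad v:=\frac{\theta_1}{\sigma d_1}=\frac{\kappa g_1-c}{c\,d_1}. \tag{8}$$
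For $\lambda=\lambda_1$, we have $v=0$. In general, $\kappa/c\le\phi$ and Lemma 1(e) give $v<1/4$.

### B.2 The lower bound for $\kappa\le0$

If $\lambda=1$ and $\phi>1$, then $\sigma=1/q$. Lemma 1(d) gives $J^*=\infty$, and there is nothing to prove. We exclude this case.

We first show that $K$ stays bounded. For a competitor $r_j$ of degree $K$, old or new,
$$z=qK^\phi(1+O(1/K)),\qquad W_j=K^q(1+O(1/K)),$$
$$x=z\log(K+1)+W_j\log(1+1/K).$$
Hence
$$\frac xd=\frac xz\Big(1+\frac1d\Big)\ge\log K+\frac1q+\frac{\log K}d-O(1/K).$$
Since $L\le\log K$, equations (6) and (7) and Lemma 2 give
$$\frac{Z+z}d\,\Delta\le-\frac{1-\lambda}q-|\kappa|\frac{\log K}d+O(1/K).$$
For large $K$, the right side is negative if $\lambda<1$. It is also negative if $\lambda=1$ and $\phi\le1$, because then $|\kappa|=q$ and $d=O(K)$. So a counterpart of sufficiently large maximal degree is never chosen, and $K$ is bounded.

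Let $J$ be the largest degree reached by infinitely many counterparts. Only finitely many exceed $J$, so
$$t\le Jn_a+O(1),\qquad L\le\log J+o(1).$$
If $J\ge2$, new counterparts of degree $J-1$ are chosen infinitely often. By (7), $\kappa(g_{J-1}-L)\ge c-o(1)$ at those steps, and therefore
$$\kappa\,\xi_{J-1}\ge c.$$
For $\lambda\le1/2$ this is impossible, since $\xi_{J-1}>0$, $\kappa\le0\le c$, and $\kappa$ and $c$ do not both vanish. Thus $J=1$. For $\lambda>1/2$ we have $\kappa<0$, and the inequality is (2), so $J\le J^*$. In both cases $\underline\rho\ge1/J\ge\rho^*$.

### B.3 Sharpness

Let $\lambda<\lambda_1$ and consider the history described in Theorem 1. With $n$ linked forms, $Z=n+d_1n_b$ and $X=g_1d_1n_b$. By (1), the competitor is chosen exactly when
$$\frac{n_b}{n+1}<\frac1{d_1}\Big(\frac{g_1}{\sigma\psi(u)}-1\Big).$$
The right side is below $v$ and tends to $v$. Since $v<1/4$, a competitor of degree one exists at all large times. It follows that $n_b/t\to v$.

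If $\rho^*=1$, scenes without competitors attain it.

Finally, let $\lambda>1/2$ and let $J$ be self-sustaining. Let $A_0$ be one counterpart with $D$ forms. Repeat the following cycle: one scene without competitors, then $J-1$ scenes whose only competitor is the counterpart linked in the first scene. If all earlier competitors were accepted and the present one has degree $k<J$, then
$$X-(Z+1)\log J=D^q\log(D/J)-k^q\log(J/k)-\log J.$$
For $D$ large this is nonnegative for every $k<J$, so $L\ge\log J$. As $\kappa$ and $c$ are negative, Lemma 1(a) and (2) give
$$\kappa(g_k-L)\ge\kappa(g_{J-1}-\log J)\ge c>c\,\psi(u).$$
Every competitor is therefore accepted, and $n_a/t\to1/J$. This proves Theorem 1. ∎

If (2) is strict, $A_0$ can instead be any sufficiently large lexicon in which each counterpart has $J$ forms of degree one, since then $L\ge\log J-O(1/Z)$ throughout.

*Proof of the Corollary.* On $(1/2,1]$, the quantity
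$$\sigma=\Big(\phi+\frac\lambda{2\lambda-1}\Big)^{-1}$$
increases to $1/q$. By Lemma 1(d), $J^*=1$ if $\phi\le1$. Part 1 then follows from Theorem 1, Lemma 1(e), and $\kappa/c\le\phi$, which is an equality at $\lambda=0$. If $\phi>1$, choose $J>1/\eta$ with $\xi_{J-1}<1/q$. This $J$ is self-sustaining for all $\lambda$ close to $1$, which gives part 2. ∎

## Appendix C. Temporary falls and the power law

Here $A_0$ is one-to-one, so (1) always applies.

Let $\lambda\ge\lambda_1$. On a one-to-one skeleton $L=0$. If $c\ge0$, then $\kappa g_1\le c\le c\,\psi(u)$, so no competitor wins. If $c<0$, write $\Omega=cH(S)+\lambda H(S|R)$ and note that strategy $a$ maximizes $H(S)$ and makes $H(S|R)$ zero. In either case the skeleton remains one-to-one.

From now on $\lambda<\lambda_1$. Then $\theta_k\ge\theta_1>0$ and $x_k-\theta_kz_k>0$. By (1), a violation at degree $k$ requires $X<\theta_k(Z+1)$. We also have
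$$Z=\sum_kz_kN_k,\qquad X=\sum_kx_kN_k,\qquad \sum_kN_k=t+O(1),\qquad N_0=n_a+O(1).$$

### C.1 Reachable profiles

**Lemma 4.** *There is $C_0=C_0(\lambda,\phi)\ge0$ with the following property. At any time, put $N_0'=N_0+C_0$ and $N_k'=\max(N_k-1,0)$ for $k\ge1$. Then $N'/N_0'\in\mathcal P$.*

*Proof.* We first show that $\Phi_k(N)\le\sigma d_k$. This is clear if no violation has occurred. Otherwise, consider the latest violation at a degree $i\le k$. Just before it,
$$\Phi_k(N)\le X-\theta_kZ<\theta_k.$$
The first inequality holds because $h_l>\theta_k$ for $l>k$, and the second because $\theta_i\le\theta_k$. Just after it,
$$\Phi_k(N)<\theta_k+x_i-\theta_kz_i=d_i(g_i-\theta_k)\le\sigma d_k.$$
Later uses of strategy $a$ lower $\Phi_k$, and violations at degrees above $k$ leave it unchanged.

For $1\le k<K$, telescoping now gives
$$\Phi_k(N')\le\sigma d_k-(k+1)^q\big(\log(k+1)-\theta_k\big)-C_0\theta_1.$$
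Since $\log(k+1)-\theta_k\to\sigma-1/q>0$ and $d_k=O(k^\phi)$, one choice of $C_0$ makes the right side nonpositive for all $k$. For $k\ge K$ we have $N_k'=0$. The remaining constraints then follow because $\theta_k$ is positive and increasing. ∎

**Lemma 5.** *For each $\nu\in\mathcal P$, some history has $\underline\rho\le1/\sum_k\nu_k$.*

*Proof.* We proceed in rounds $r=2,3,\dots$, with $s=1-1/r$. Begin round $r$ with $m$ scenes without competitors. Then, for $k=1,\dots,r$ in turn, offer one at a time $\lfloor s\nu_km\rfloor$ of these $m$ counterparts that have degree $k$. There are enough of them if all earlier offers were accepted.

As $x_k-\theta_kz_k>0$, throughout stage $k$ we have
$$X-\theta_k(Z+1)\le m\big[s\Phi_k(\nu)-(1-s)\theta_k\big]+O(1)\le-\theta_1m/r+O(1),$$
with constants independent of $m$. Since $Z$ is of order $m$, the difference $\theta_k-L$ stays above a positive constant as $m\to\infty$, while $\psi(u)\to1$. By (1), all offers are accepted if $m$ is large.

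At the end of the round, $t/n_a$ can thus be made arbitrarily close to $1+s\sum_{k=1}^r\nu_k$. Let $r\to\infty$. ∎

### C.2 The extremal profiles

For $\nu\in\mathcal P$, put
$$Z_k=\sum_{i\le k}z_i\nu_i,\qquad V_k=\sum_{i<k}(h_{i+1}-h_i)Z_i.$$
Summation by parts turns (3) into
$$(h_k-\theta_k)Z_k\le V_k. \tag{9}$$
Consequently, by Lemma 1(b),
$$\frac{V_{k+1}}{V_k}\le1+\frac{h_{k+1}-h_k}{h_k-\theta_k}=1+\frac1{\sigma k}+O(k^{-1-\epsilon}), \tag{10}$$
with equality if $\Phi_k(\nu)=0$. As $V_1=h_1$, both $V_k$ and $Z_k$ are $O(k^{1/\sigma})$, uniformly on $\mathcal P$. Monotonicity of $\nu$ gives $(k+1)^q\nu_k\le Z_k$. Hence
$$\nu_k\le C_1k^{-\gamma}\qquad(k\ge1), \tag{11}$$
where $C_1$ depends only on $\lambda$ and $\phi$.

To see that the exponent is attained, define for $k\ge2$
$$\delta_k=g_k-g_{k-1},\qquad R_k=\frac{x_k-\theta_kz_k}{\delta_k}=\frac{\sigma z_k-g_k}{\delta_k}.$$
By Lemma 1(b), $\delta_k\sim1/k$ and its derivative is asymptotic to $-1/k^2$. It follows that $R_k\sim\sigma qk^q$ and $R_{k+1}-R_k\sim\sigma qz_k$. Since $\sigma q>1$, there is $k_0\ge1$ such that
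$$R_{k+1}\ge R_k+z_k\qquad(k>k_0). \tag{12}$$

**Lemma 6.** *Take a positive nonincreasing segment $1=\nu_0,\dots,\nu_{k_0}$ satisfying (3) for $k\le k_0$, and continue it by (4). The resulting sequence $\nu^*$ lies in $\mathcal P$ and satisfies $\nu_k^*\sim C'k^{-\gamma}$ with $C'>0$. If $\lambda>0$, it has a strictly larger sum than any other element of $\mathcal P$ with the same initial segment.*

*Proof.* Let $\tau_k$ be the fraction in (4). Constraint $k$ says that $\nu_k\le\tau_k$. If constraint $k-1$ holds, then
$$\tau_k\ge Z_{k-1}/R_k>0,$$
with equality in the first inequality when constraint $k-1$ is tight. So $\nu^*$ is positive and lies in $\mathcal P$.

By (11), $\nu^*$ is not eventually constant. There is therefore a first $k_1>k_0$ at which its constraint is tight, and $\nu_k^*=\nu_{k_0}$ for $k_0\le k<k_1$. If a constraint $k>k_0$ is tight, then
$$R_{k+1}\tau_{k+1}=Z_k^*=Z_{k-1}^*+z_k\nu_k^*\le(R_k+z_k)\nu_k^*.$$
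By (12), $\tau_{k+1}\le\nu_k^*$, so constraint $k+1$ is tight too. Thus (9) and (10) are equalities for all $k\ge k_1$. This gives $Z_k^*\sim C_2k^{1/\sigma}$ with $C_2>0$, and
$$\nu_{k+1}^*=Z_k^*/R_{k+1}\sim C'k^{-\gamma}.$$

Let $\nu\in\mathcal P$ have the same initial segment. Then $Z_k\le Z_k^*$ for $k<k_1$ by monotonicity of $\nu$, and for $k\ge k_1$ by induction using (9). The last claim follows from
$$\sum_k\nu_k=\sum_k\Big(\frac1{z_k}-\frac1{z_{k+1}}\Big)Z_k,$$
in which all coefficients are positive. ∎

### C.3 Proof of Theorem 2

Part 1 follows from Lemma 4 and (11).

Suppose that $\lambda=0$, so $\gamma=1$. Apply Lemma 6 to the segment $1,\eta,\dots,\eta$ with $\eta>0$ small. The resulting sequence has infinite sum. Hence $\Sigma=\infty$, and Lemma 5 gives a history with $\underline\rho=0$.

Suppose that $\lambda>0$, so $\gamma>1$. The set $\mathcal P$ is compact under pointwise convergence, and by (11) the sum is finite and continuous on it. Thus $\Sigma$ is finite and attained. Lemma 3 gives $K=o(t)$, and Lemma 4 gives
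$$t-K+O(1)=\sum_kN_k'\le\Sigma\,(n_a+O(1)).$$
So $\underline\rho\ge1/\Sigma$, and Lemma 5 gives a history with equality. This proves part 2.

If $n_a/t\to1/\Sigma$ along a sequence of times, the sums of $N'/N_0'$ tend to $\Sigma$. Their limit points, which are those of the profiles, are therefore maximizers. A maximizer has no zero entry. Indeed, from its first zero onwards the values $\Phi_k$ would be negative and decreasing, so that entry could be raised slightly. Lemma 6 now gives $\nu_k\sim C'k^{-\gamma}$.

It remains to treat $\phi=1$. Here $z_k=2k+1$, and the proof of Lemma 1(a) gives
$$g_k=\frac32+\int_0^1\!\!\int_0^1\log(ks+v)\,ds\,dv.$$
This is concave in $k$, so $\delta_{k+1}\le\delta_k$. Moreover, $\xi_k-3/2$ is the integral of $\log((1-p)s+pv)$ at $p=1/(k+1)$. That integral is concave in $p$ and symmetric about $1/2$, so $\xi_k$ is nonincreasing for $k\ge1$. Hence
$$\delta_{k+1}\le\log\frac{k+2}{k+1}<\frac1{k+1}.$$
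Using $\sigma\ge1$, we obtain for $k\ge2$
$$R_{k+1}=\frac{\sigma z_k-g_k}{\delta_{k+1}}+\frac{2\sigma}{\delta_{k+1}}-1\ge R_k+2k+1.$$
So (12) holds with $k_0=1$.

Apply Lemma 6 with $\nu_1^*=\tau_1=v/(1-v)<1$, where $v$ is defined in (8). This gives the sequence (4). Every $\nu\in\mathcal P$ has $\nu_k\le\tau_1$ for all $k\ge1$. The comparison $Z_k\le Z_k^*$ in the proof of Lemma 6 therefore applies to all of $\mathcal P$, and $\nu^*$ is the unique maximizer. ∎

## Appendix D. Scenes containing all counterparts

We prove Theorem 3. There are infinitely many violations. Otherwise $L\to0$, and by (1) a counterpart of degree one would eventually beat strategy $a$.

Suppose that a competitor of degree $k<K$ beats strategy $a$, so that $g_k-L>\sigma$. By the computation that gave (7), a competitor of degree $K$ is cheaper still if
$$\frac{x_K-x_k}{z_K-z_k}-\frac{X+x_k}{Z+z_k}>\sigma\,\psi\Big(\frac{z_K-z_k}{Z+z_k}\Big).$$
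By (6), the right side is $\sigma+o(1)$, and $x_k/Z=O(t^{-1/q}\log t)$, uniformly in $k$. By Lemma 1(c), the left side is at least
$$g_k+\epsilon_0-L-x_k/Z>\sigma+\epsilon_0-o(1).$$
So every sufficiently late violation goes to a counterpart of maximal degree. After the first of these, that counterpart is unique and receives all the rest.

It follows that $K=n_b+O(1)\to\infty$, and
$$Z=K^q+n_a+O(1),\qquad X=K^q\log K+O(1).$$
By Lemma 1(b),
$$g_K-L=\frac1q+\frac{n_a\log K}{K^q+n_a}+o(1).$$
Put $\chi=\sigma-1/q>0$. By (1), a late step is a violation exactly when
$$n_a>(\chi+o(1))\frac{K^q}{\log K}.$$
In particular, strategy $a$ is also used infinitely often. Applying this criterion at the latest use of each strategy before time $t$ gives matching upper and lower bounds, so
$$n_a\sim\chi\,\frac{K^q}{\log K}.$$
Hence $K=o(n_a)$, $n_a\sim t$ and $\log K\sim(\log t)/q$. Therefore
$$n_b^{\,q}\sim K^q\sim\frac{t\log t}{q\chi}=\frac\kappa{1-\lambda}\,t\log t.\qquad∎$$
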